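# THE APPROXIMATION EXPONENT OF LOW-DEGREE k-SPANNERS IN BOUNDED-DEGREE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-spanner of an undirected unweighted graph is a spanning subgraph in which no distance grows by more than a factor of $k$. We study the problem of finding a $k$-spanner of smallest maximum degree. For every fixed $k\ge3$, and assuming $NP\not\subseteq BPP$, we determine the exponent of its approximability on graphs whose degrees are bounded by a large constant $\Delta$. The exponent is $\theta_3=1/3$, and $\theta_k=1-3/(k+1)$ for $k\ge4$. We first rule out the ratio $\Delta^{\theta_k-\epsilon}$, starting from the recent hardness of 4-to-1 games with perfect completeness. We then give a randomized algorithm with ratio $O(\Delta^{\theta_k}\log\Delta)$. Its expected running time is $2^{\Delta^{O(k)}}n^{O(1)}$, which is polynomial for every fixed $\Delta$. The previous bounds were $\Delta^{\Omega(1/k)}$ and $\tilde O(\Delta^{(1-1/k)^2})$.

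**Key words.** graph spanners, maximum degree, hardness of approximation, randomized rounding

**AMS subject classifications.** 05C12, 05C85, 68Q17, 68W25

## 1. Introduction.

Graph spanners were introduced in [PS89, PU89] as sparse substitutes for a communication network. Let $G=(V,E)$ be an undirected unweighted graph with $n$ vertices and maximum degree $\Delta$. A spanning subgraph $H$ is a *$k$-spanner* of $G$ if
$$\mathrm{dist}_H(u,v)\le k\cdot\mathrm{dist}_G(u,v)\qquad\text{for all }u,v\in V.$$
When a protocol runs on $H$, the load of a processor is governed by its degree in $H$. This led Kortsarz and Peleg [KP98] to pose the problem LD-$k$SP of finding a $k$-spanner of minimum maximum degree.

For $k=2$ they proved logarithmic hardness and gave a ratio of $\tilde O(\Delta^{1/4})$. Chlamtáč, Dinitz, and Krauthgamer [CDK12] improved the ratio to $\tilde O(\Delta^{3-2\sqrt2+\epsilon})$. For $k\ge3$, Chlamtáč and Dinitz [CD16] gave a polynomial-time $\tilde O(\Delta^{(1-1/k)^2})$-approximation and proved hardness within $\Delta^{\Omega(1/k)}$. These two exponents move in opposite directions as $k$ grows.

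This paper closes the gap on graphs of bounded degree, for every $k\ge3$. Let
$$\theta_3=\frac13,\qquad \theta_k=\frac{k-2}{k+1}\quad(k\ge4).$$
We show that for every $\epsilon>0$ and every sufficiently large constant $\Delta$, LD-$k$SP has no polynomial-time $\Delta^{\theta_k-\epsilon}$-approximation unless $NP\subseteq BPP$ (Theorem 4.7). We then give a randomized $O(\Delta^{\theta_k}\log\Delta)$-approximation with expected running time $2^{\Delta^{O(k)}}n^{O(1)}$ (Theorem 6.3). For $k=3,4,5$ the exponents are $1/3$, $2/5$, $1/2$, compared with $4/9$, $9/16$, $16/25$ in [CD16]. For $k=2$ the same algorithm has ratio $O(\log\Delta)$.

The lower bound applies to all polynomial-time algorithms, but our algorithm is exponential in $\Delta$. Whether the exponent $\theta_k$ can be reached in time polynomial in $\Delta$ as well remains open.

The algorithm extends the view of [CDK12], in which every vertex chooses a star, to choices of radius $r$. It rounds these choices as whole pieces and completes the paths by rounding single edges, as in [KP98, CD16]. For $k\ge4$, radius $1$ is used when the optimum exceeds $\Delta^{2/(k+1)}$, and radius $\lfloor k/2\rfloor$ otherwise.

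The hard instances for $k\ge4$ lie exactly at this crossover. Each edge to be spanned has $q^k$ candidate paths. A satisfiable instance has a spanner of degree $O(q^2)$, while an unsatisfiable one needs degree almost $q^k$. A direct construction of this kind has $\Delta\approx q^{k+2}$. We reach $\Delta\approx q^{k+1}$ by overlaying many copies of one game so that each edge is shared by $q$ of them, in a random pattern that a spanner cannot exploit.

Several ingredients come from earlier work. Reductions from label cover to spanners, with sampling to remove short cycles, appear in [EP07, DKR16, CD16]. Our case $k=3$ follows that pattern, with a union bound of the kind used in [LM24]. Our long-code test is in the style of [KKMO07, DMR09], and its completeness is of the covering type studied in [DK13]. Perfect completeness is essential, since a single overloaded vertex determines the objective. We obtain it from the theorem of Fei, Minzer, and Wang [FMW26].

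## 2. Preliminaries.

Write $\Delta(H)$ for the maximum degree of $H$, and $\Delta^*$ for the optimum of LD-$k$SP. A subgraph is a $k$-spanner iff it joins the ends of every edge of $G$ by a path of length at most $k$ [PS89]. Counting the vertices within distance $k$ of a given vertex yields, as in [KP98],
$$\Delta\le k(\Delta^*)^k.\tag{1}$$
We allow $G$ to be disconnected, since components can be joined by bridges while adding at most 2 to each degree. The stretch $k$ is a constant throughout.

We use the Chernoff bound in the following form [Hoe63]. If $X$ is a sum of independent variables, each $[0,1]$-valued or hypergeometric, and $\mathbb EX\le\mu\le t$, then
$$\mathbb P(X\ge t)\le(e\mu/t)^t.\tag{2}$$

A *4-to-1 game* is a bipartite multigraph with sides $U,U'$ and an alphabet $\Sigma$. Each edge $uv$ carries a map $\pi:\Sigma\to\Sigma$ that takes no value more than four times. A labeling $\lambda$ satisfies the edge if $\pi(\lambda(u))=\lambda(v)$.

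**THEOREM 2.1** (see [FMW26]). *For every $\zeta>0$ there is an alphabet for which it is NP-hard to distinguish satisfiable 4-to-1 games from those in which no labeling satisfies more than a fraction $\zeta$ of the edges.*

Here the smaller alphabet has been padded, and any weights have been replaced by repeated edges. The 2-to-1 theorem of [Ope26] also implies this statement.

For influences and the Efron–Stein decomposition $f=\sum_Sf_S$, see [O'D14].

**THEOREM 2.2** (see [Mos10, Theorem 1.14 and Proposition 1.15]). *Let $(X_i,Y_i)$ be independent pairs of finitely valued random variables. Suppose that each pair has maximal correlation at most $\rho<1$, and that each of its possible values has probability at least $\alpha$. For every $\eta>0$ there is $\tau=\tau(\rho,\alpha,\eta)>0$ with the following property. If $f(X),g(Y)\in[0,1]$ and $\min\{\mathrm{Inf}_if,\mathrm{Inf}_ig\}\le\tau$ for all $i$, then*
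$$\mathbb E[fg]\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\rho)}+\eta.$$

Mossel's bound is a Gaussian quadrant probability, which is at most the displayed power by hypercontractivity. In the same setting, for all $f$ and $g$, we have [Mos10, section 2]
$$\mathbb E[fg]=\sum_S\mathbb E[f_Sg_S],\qquad|\mathbb E[f_Sg_S]|\le\rho^{|S|}\|f_S\|\,\|g_S\|.\tag{3}$$

**LEMMA 2.3** (see [BL06, Lemma 3.3]). *Let $A$ be a symmetric matrix with zero diagonal whose rows have $\ell_1$ norm at most $d$. Suppose that $|1_S^TA1_{S'}|\le\alpha\sqrt{|S||S'|}$ for all disjoint $S,S'$, where $\alpha\le d$. Then $\|A\|=O(\alpha(1+\log(d/\alpha)))$.*

Norms of functions are $L_2$ norms with respect to a probability measure, which is uniform unless stated otherwise.

## 3. Basic tools.

In this section and the next, $n$ denotes the number of variables in a layer of the following game.

### 3.1. Shift games.

A *shift game* modulo $N$ has layers $B_1,\dots,B_{k-1}$ of $n$ variables each, and every layer is partitioned into *clouds*. For $2\le j\le k-1$ it has a distribution $\mu_j$ on *constraints* $(b,b',a)\in B_{j-1}\times B_j\times\mathbb Z_N$. We require that $b$ and $b'$ each be uniform, and that no pair $(b,b')$ have probability above $n^{-3/2}$.

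A labeling $\phi$ with values in $\mathbb Z_N$ satisfies the constraint if $\phi(b')=\phi(b)+a$. For a function $f$ on $B_j\times\mathbb Z_N$, let $\bar f(b)$ be its average over all $(b'',i)$ with $b''$ in the cloud of $b$.

**LEMMA 3.1.** *For all $k\ge3$ and $0<\epsilon<1$ there is $K$ such that, for every $N\ge2$, it is NP-hard to distinguish the following two kinds of shift games.*

*YES: There are $K$ labelings such that, however one constraint is chosen from the support of each $\mu_j$, some one of these labelings satisfies all the chosen constraints.*

*NO: For every $j$ and all $[0,1]$-valued $f,g$, with $(b,b',a)\sim\mu_j$ and $i$ uniform in $\mathbb Z_N$,*
$$\mathbb E[f(b,i)g(b',i+a)]\le N^{\epsilon/k}\,\mathbb E[\bar f(b)\bar g(b')]+N^{-10}.\tag{4}$$
*Moreover, $n$ may be assumed divisible by any given constant.*

*Proof.* Choose $L$ with $\rho:=2/\sqrt L\le\epsilon/(20k)$. Let $\mathcal K$ be the set of vectors $\kappa=(\kappa_2,\dots,\kappa_{k-1})$ over $[L]$, and let $K=|\mathcal K|$ and $\Omega=\mathbb Z_N^{\mathcal K}$. Take a 4-to-1 game with soundness $\zeta$, to be fixed below.

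Odd layers use the side $U$, and even layers use $U'$. A vertex $u$ of the game gives a cloud consisting of $t\deg(u)$ copies of $(u,x)$ for each table $x\in\Omega^\Sigma$. All layers then have the same size $n$. We take $t\ge\sqrt n$, and divisible as required.

To sample from $\mu_j$, pick a uniform edge $uv$, with map $\pi$, and a uniform table $x$. Independently for each $\beta\in\Sigma$, pick a uniform injection $\iota:\pi^{-1}(\beta)\to[L]$. Set
$$z_\beta(\kappa)=x_\alpha(\kappa)\quad\text{whenever }\pi(\alpha)=\beta\text{ and }\kappa_j=\iota(\alpha),$$
and fill the other entries of $z$ uniformly. Pick a uniform $a\in\mathbb Z_N$, and add it to every entry of whichever of $x,z$ belongs to layer $j$. Output uniform copies of the two resulting variables, with shift $a$. Both marginals are uniform, and a given pair has probability at most $1/(nt)$.

Suppose that $\lambda$ satisfies the 4-to-1 game, and put $\phi_\kappa(u,x)=x_{\lambda(u)}(\kappa)$. A constraint from $\mu_j$ is satisfied by every $\phi_\kappa$ with $\kappa_j=\iota(\lambda(u))$. Different $j$ restrict different coordinates of $\kappa$, so the YES condition holds.

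Now suppose that the game has value at most $\zeta$. We treat the case that layer $j-1$ uses $U$; the other case is symmetric. Let $f_u(x)$ be the average of $f((u,x+i\mathbf1),i)$ over $i$ and over the copies, and define $g_v$ likewise. Before $a$ is added, the law of $(x,z)$ is invariant under adding one constant to both tables. Also $i$ and $i+a$ are independent. Hence the left side of (4) equals $\mathbb E[f_u(x)g_v(z)]$, with $(x,z)$ unshifted.

Fix the edge $uv$. The pairs $(X_\beta,z_\beta)$, where $X_\beta=(x_\alpha)_{\pi(\alpha)=\beta}$, are independent. Split $z_\beta$ into $L$ independent parts according to $\kappa_j$. Knowing $X_\beta$ and $\iota$ reveals a uniformly random set of at most four parts. A fixed nonempty set of parts is contained in it with probability at most $4/L$. By the Efron–Stein decomposition, conditioning therefore multiplies the squared norm of a mean-zero function of $z_\beta$ by at most $4/L$. Thus each pair has maximal correlation at most $\rho$.

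Let $\eta=N^{-14}$. Smooth $f_u$ and $g_v$ by resampling each $\Omega$-coordinate with probability $\eta$. The smoothed functions have total influence at most $1/\eta$. In (3), smoothing changes $f_S$ and $g_S$ by relative amounts at most $4|S|\eta$ and $|S|\eta$. So it changes $\mathbb E[f_ug_v]$ by at most $\max_s5s\eta\rho^s\le3\eta$.

Take $\tau$ from Theorem 2.2; it does not depend on $\Sigma$. Give every vertex the list of coordinates on which its smoothed function has influence above $\tau/4$. Each list has size at most $4/(\eta\tau)$. The influence of $X_\beta$ is at most the sum of the influences of its coordinates. Hence, if the hypothesis of Theorem 2.2 fails on an edge, the two lists contain a satisfying pair of labels. Choosing labels at random from the lists shows that this happens on at most a fraction $\eta$ of the edges, provided $\zeta<\eta(\eta\tau/4)^2$.

The left side of (4) is therefore at most $\mathbb E[(\bar f\bar g)^{1/(1+\rho)}]+5\eta$. Finally, $y^{1/(1+\rho)}\le N^{20\rho}y+N^{-13}$ for $y\in[0,1]$, as is seen by comparing $y$ with $N^{-20}$. This gives (4). $\square$

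### 3.2. Sampling constraints.

Let $Z$ be a set with $|Z|\le n^2$. Draw $Dn$ independent, identically distributed triples $e=(b_e,b'_e,\pi_e)$, where $\pi_e$ is a permutation of $Z$. Assume that $b_e$ and $b'_e$ are each uniform in $[n]$, and that no pair has probability above $n^{-3/2}$. For $f,g:[n]\times Z\to[0,1]$ put
$$T(f,g)=\frac1{Dn|Z|}\sum_e\sum_{z\in Z}f(b_e,z)\,g(b'_e,\pi_ez).$$

**LEMMA 3.2.** *Fix $C$, and let $n$ be sufficiently large in terms of $D$. With probability tending to 1 as $D\to\infty$, all $f,g$ satisfy*
$$|T(f,g)-\mathbb ET(f,g)|\le D^{-1/2}(\log D)^3\,(\|f\|\|g\|+D^{-C}).$$

*Proof.* Norm a bilinear form by the supremum of its absolute value divided by $\|f\|\|g\|+D^{-C}$. By Markov's inequality and symmetrization, it suffices to bound by $O(D^{-1/2}\log^2D)$ the expected norm of $T$ with an independent random sign attached to each $e$. A single term has norm at most $D^C/(Dn)$.

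View the triples as edges of a bipartite multigraph. Edges with an end of degree above $2D$ form an expected fraction $e^{-\Omega(D)}$, so we may drop them. The probability that some $s\le\log^2n$ vertices span $4s$ or more edges is at most
$$\sum_s(2n)^s(Dn)^{4s}(s^2n^{-3/2})^{4s},$$
which tends to 0 with $n$. We may therefore fix a multigraph with no such set and with degrees at most $2D$.

Let $A$ be its signed adjacency matrix, and let $\alpha=\sqrt D\ln D$. By Cauchy–Schwarz, it suffices to check the hypothesis of Lemma 2.3 when $S\cup S'$ is connected. Say $|S|\ge|S'|$, and put $s=|S\cup S'|$.

If $s\le\log^2n$, the number of edges between the sets is at most $\min\{8|S|,2D|S'|\}\le\alpha\sqrt{|S||S'|}$. For larger $s$, Hoeffding's inequality bounds the probability of a violation by $2e^{-s\ln^2D/8}$, and there are at most $2n(4eD)^s$ such pairs. Hence $\|A\|=O(\sqrt D\log^2D)$ except with probability $e^{-\log^2n}$. In all cases $\|A\|\le2D$.

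Let $\hat A$ be the symmetric block matrix in which each edge contributes its signed permutation matrix. Expand the trace of a power over closed walks. Only walks using each edge an even number of times survive the expectation, and a permutation matrix has trace at most $|Z|$. So
$$\mathbb E\|\hat A\|^{2p}\le|Z|\,\mathbb E\operatorname{tr}A^{2p}\le2n^3\,\mathbb E\|A\|^{2p}.$$
Taking $p=\lceil\log n\rceil$ gives $\mathbb E\|\hat A\|=O(\sqrt D\log^2D)$. The signed form has norm at most $\|\hat A\|/D$. $\square$

### 3.3. Random partitions.

The next lemma will limit what a spanner can gain from shared edges.

**LEMMA 3.3.** *Fix $\epsilon>0$, and let $N=q^k$ and $1\le d\le N$. Take at most $4q^2$ independent uniform partitions of $\mathbb Z_N$ into numbered classes of size $q$. With probability $1-q^{-\omega(1)}$, the following holds for every family $\mathcal F$ of at most $d$ classes. The points lying in more than $q^{1+\epsilon}$ members of $\mathcal F$ have, in total, at most $q^\epsilon d$ incidences with $\mathcal F$.*

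*Proof.* Fix the numbers of the classes in $\mathcal F$, and fix a set $S$ of $s$ points. Their number of incidences is a sum of independent hypergeometric variables, with mean at most $qs$. A violation with point set $S$ needs at least $t=\max\{q^\epsilon d,q^{1+\epsilon}s\}$ incidences. By (2), this has probability at most $2^{-t}$ for large $q$. The total failure probability is at most
$$(4q^{k+1}+1)^d\,2^{-q^\epsilon d/2}\sum_sN^s2^{-q^{1+\epsilon}s/2}=q^{-\omega(1)}.\qquad\square$$

## 4. A hardness result for approximating LD-$k$SP.

Fix $0<\epsilon<1/(4k)$. The integer $q$ is a large constant, asymptotic notation refers to $q\to\infty$, and $n$ is large in terms of $q$. We assume $k\ge4$ until section 4.5. Set
$$N=q^k,\qquad d=q^{k-2k\epsilon},\qquad m=qn,\qquad M=nmN.$$

### 4.1. The construction.

Start with a shift game modulo $N$ from Lemma 3.1. We first build a *skeleton* of nodes and cables, in layers $0,\dots,k$. *Gap $j$* lies between layers $j-1$ and $j$. Each cable is a bundle of $q$ wires, and the wires form the copies of the game.

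*Step 1: the base.* For $2\le j\le k-1$, draw $q^2n$ independent constraints $e=(b,b',a_e)$ from $\mu_j$, each with a uniform $c_e\in\mathbb Z_N$. Call them the *base edges* of gap $j$. Attach $q^2$ *stubs* to every variable of $B_1$, in gap 1, and to every variable of $B_{k-1}$, in gap $k$. For a stub put $a_e=c_e=0$. For every base edge or stub $e$, choose a uniform partition $\Pi_e$ of $\mathbb Z_N$ into numbered classes of size $q$.

*Step 2: nodes and cables.* Over each variable place $m$ *nodes*. A node $\nu$ has $N$ *slots* $(\nu,y)$, $y\in\mathbb Z_N$.

For a base edge $e$ from $b$ to $b'$, divide the classes of $\Pi_e$, by their numbers, into batches $C_0,\dots,C_{q-1}$. Independently for each batch, partition the nodes over $b$ at random into $m/q$ numbered groups, each indexed by $\mathbb Z_q$. Do the same over $b'$. Join equally numbered groups by a complete bipartite graph, called a *block*. Its edges are *cables*. The cable from the $z$th node to the $(z+c)$th node carries, for each $y\in C_c$, a *wire* from slot $y$ to slot $y+c_e$.

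*Step 3: terminals.* For each stub $e$ at $b\in B_1$, each node over $b$, and each class $C\in\Pi_e$, attach a dangling cable to the node, with a wire at each slot $y\in C$. Partition these $Mq$ cables at random into $M$ groups of size $q$. Join each group to a new node, a *source*, which has a single slot. Create $M$ *sinks* in the same way. Sources and sinks are *terminals*, and each of their cables is a block by itself.

Every slot over $b$ now meets exactly one wire for each base edge or stub at $b$. The partitions *seen from $b$* are $\Pi_e+c_e$ for the base edges entering $b$, and $\Pi_e$ for the other base edges and stubs at $b$. At any node over $b$, the cables correspond bijectively to the classes of these partitions.

*Step 4: cleaning.* Call $b$ *good* if it has between $q^2/2$ and $2q^2$ base edges or stubs in each adjacent gap, and the partitions seen from it satisfy the conclusion of Lemma 3.3. Delete the nodes over all other variables. Then delete every node lying on a cycle of length at most $2(k+1)^2$ in the node–block incidence graph. Cables are deleted with their ends.

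A *route* is a surviving path of $k$ wires from a source to a sink, in which consecutive wires share a slot.

*Step 5: links.* The *original* vertices of $G$ are the surviving terminals and the pairs $(\nu,\ell)$, where $\nu$ is any other surviving node and $\ell\in\mathbb Z_N$. A cable $\nu\nu'$ over a base edge $e$ gives $N$ edges
$$(\nu,\ell)\,(\nu',\ell+a_e+c_e),\qquad \ell\in\mathbb Z_N.$$
A cable between a terminal and $\nu$ gives the $N$ edges from that terminal to the vertices $(\nu,\ell)$. All these edges are *links*. A vertex has at most $4q^{k+1}$ links.

*Step 6: auxiliary edges.* These edges make the links cheap to span. To each original vertex attach a private complete $q^2$-ary tree of depth $\lfloor(k-1)/2\rfloor$.

If $k$ is odd, each tree has $q^{k-1}$ leaves. For every link, join a leaf of the tree of one end to a leaf of the tree of the other, using each leaf at most $4q^2$ times.

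If $k$ is even, each tree has $q^{k-2}$ leaves. Partition the links into bicliques with sides of size at most $q$, so that each vertex is in at most $4N$ of them. In the inner gaps, each block and each $\ell$ give one such biclique. In gaps 1 and $k$, divide both the terminal cables at a node $\nu$ and the vertices $(\nu,\ell)$ into groups of size at most $q$, and take all pairs of groups. For each biclique, add a new vertex joined to one leaf in the tree of each member. Again use each leaf at most $4q^2$ times.

In both cases the auxiliary edges have maximum degree $O(q^2)$, and they join the ends of every link by a path of length $k$. An auxiliary path between distinct original vertices has length at least $k$. If its length is $k$, its ends lie in equal or adjacent layers.

*Step 7: demands.* Sample every route independently with probability $q^{-k-\epsilon}$. For each sampled route, add a *chord* between its ends to the skeleton. Discard a chord if it lies on a cycle of length at most $k+1$ containing another chord (parallel chords form a cycle of length 2). Also discard it if one of its ends has more than $q^k$ chords. The remaining chords become edges of $G$, called *demands*.

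The graph $G$ is simple, has polynomial size, and satisfies $\Delta(G)\le5q^{k+1}$.

We need one more description of the links. A *state* is a pair consisting of a slot and an element $i\in\mathbb Z_N$. The state $(\nu,y,i)$ *sits at* the vertex $(\nu,y+i)$, and the states of a terminal sit at that terminal. A wire over $e$ has $N$ *lifts*, which join state $i$ of its left slot to state $i+a_e$ of its right slot. Each lift lies over the link between the vertices at which its ends sit. Consequently a route has $N$ lifts, and they lie over precisely the $N$ paths of links that follow its cables.

### 4.2. Routes and short cycles.

**LEMMA 4.1.** *With probability $1-o(1)$, there are at least $2^{-k}Mq^{2k}$ routes.*

*Proof.* The number of base edges at a variable in an inner gap is binomial with mean $q^2$. Together with Lemma 3.3, this shows that a variable fails to be good with probability $q^{-\omega(1)}$. By Cauchy–Schwarz, the first deletion in Step 4 removes $q^{-\omega(1)}M$ cables in expectation.

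For the second deletion, explore the remaining incidence graph from a given node to depth $2(k+1)^2$. Only $O_q(1)$ objects are met. Each new member of a block, and each new cable of a terminal, is uniform among at least $m-O_q(1)$ candidates. So a cycle is found with probability $O_q(1/n)$.

Thus $q^{-\omega(1)}M$ cables are deleted in expectation. Each is reachable within $k$ steps, through surviving nodes, from at most $q^{O(k^2)}$ sources. With probability $1-o(1)$, half of the sources reach no deleted cable in this way. Each of them begins at least $q^2(q^2/2)^{k-1}$ routes. $\square$

**LEMMA 4.2.** *With probability $1-o(1)$, there are $\Omega(Mq^{k-\epsilon})$ demands.*

*Proof.* By Lemma 4.1, it suffices to show that the chord of a route $P_0$, given that $P_0$ is sampled, is discarded with probability $O(q^{-\epsilon})$. An end of $P_0$ has $O(q^{k-\epsilon})$ other chords in expectation, so Markov's inequality handles the second rule of Step 7.

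For the first rule, fix $1\le h\le k$. We count the sets of other routes $P_1,\dots,P_h$ whose chords, together with the chord of $P_0$ and at most $k-h$ cables, form a cycle $Y$. We show that there are $O(q^{hk})$ such sets. Each is sampled with probability $q^{-hk-h\epsilon}$, so this proves the lemma.

Replace every chord of $Y$ by the cables of its route. The result is a closed walk $W$ with
$$|W|\le(h+1)k+k-h\le(k+1)^2.$$
By Step 4, the nodes and blocks met by $W$ form a tree $S$ in the incidence graph. Each step of $W$ traverses two edges of $S$, and each edge of $S$ is traversed at least twice. Hence
$$\sum_{\text{blocks }\beta}\deg_S(\beta)\le|W|.\tag{5}$$

We claim that the routes can be ordered, starting with $P_0$, so that each shares a block with an earlier one. Otherwise they split into two nonempty families with no common block. Let $X$ be the set of blocks used by the first family.

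Call an edge set *even* if all its degrees are even. The walk $W$, reduced modulo 2, is even. Since $S$ is a tree, every cycle formed by its cables lies inside one block. So the restriction of $W$ to $X$ is even too. This restriction is the sum, modulo 2, of the routes of the first family and the cables of $Y$ in $X$. Replacing these routes by their chords preserves evenness. We obtain a nonempty proper even subset of the cycle $Y$, which is impossible.

Now describe the routes in this order. When a block $\beta$ is first met, list all its nodes that belong to $S$. Two are the ends of the current cable, and the rest can be chosen in $O(q^{\deg_S(\beta)-2})$ ways.

To describe $P_i$ for $i\ge1$, first name one of its cables in an already listed block, in $O(1)$ ways, and its wire in that cable, in $q$ ways. Then extend the route in both directions. A step into a listed block has $O(1)$ choices, because a nonterminal slot and a cable determine the wire. A step into a new block has at most $2q^2$ choices.

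Thus each of the $k$ blocks of $P_0$ costs $O(q^{\deg_S(\beta)-2})$. Every other block costs $O(q^{\deg_S(\beta)})$, and every route other than $P_0$ costs an additional $O(q)$. By (5), the total is $O(q^{|W|-2k+h})=O(q^{hk})$. $\square$

Say that a set $F$ of links *serves* a route if some lift of the route lies entirely over $F$.

**LEMMA 4.3.** *If a $k$-spanner $H$ omits a demand, then the links of $H$ serve the route of that demand.*

*Proof.* Consider a path of length at most $k$ in $H$ between the ends of the demand. By Step 6 it uses no auxiliary edge. It therefore projects to a walk of cables and other chords, and this walk contains a path between the same ends. By Step 7 that path has no chord. So it crosses all $k$ gaps by cables, and it is the whole walk. By Step 4, there is only one such path of cables between the given ends, namely that of the route. $\square$

### 4.3. Counting served routes.

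**LEMMA 4.4.** *In the NO case, with probability $1-o(1)$ over Steps 1–3, every set $F$ of links with maximum degree at most $d$ serves $O(Mq^{2k-3\epsilon})$ routes.*

*Proof.* Each inner layer has $MN$ states, including the deleted ones. For a set $J$ of lifted wires in an inner gap, and $[0,1]$-valued functions $f,g$ on the states of its two layers, put
$$T_J(f,g)=\frac1{q^2MN}\sum_{(\xi,\xi')\in J}f(\xi)g(\xi').$$

Apply Lemma 3.2 to all the lifted wires of the gap before cleaning, with $D=q^2$, $|Z|=mN^2$, and $C=5k$. Given $(b,b',a_e)$, the wire over $e$ from a fixed slot goes to a uniform slot over $b'$. So $\mathbb ET(f,g)$ is the left side of (4), applied to the averages of $f$ and $g$ over the slots of each variable. Put $\eta=2N^{-10}$. With probability $1-o(1)$, for all inner gaps and all $J,f,g$,
$$T_J(f,g)\le q^\epsilon\,\mathbb E[\bar f(b)\bar g(b')]+q^{\epsilon-1}\|f\|\|g\|+\eta,\tag{6}$$
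where a bar denotes the average over all states of a cloud. Assume (6) from now on.

Call a nonterminal state *heavy* if it meets more than $q^{1+\epsilon}$ lifted wires over $F$, and *light* otherwise. The $N$ states sitting at a vertex $(\nu,\ell)$ are indexed by $y\in\mathbb Z_N$. A link at this vertex corresponds to a class, and the $q$ lifted wires over it meet exactly the states in that class. Since the variable under $\nu$ is good, we obtain:

$(*)$ The heavy states sitting at any one vertex meet, in total, at most $q^\epsilon d$ lifted wires over $F$.

Let $J$ be the set of lifted wires over $F$ in an inner gap. We claim that
$$T_J(f,g)\le q^{2\epsilon-1}\|f\|\|g\|+N^{-9}.\tag{7}$$
The wires with two light ends form a graph of maximum degree at most $q^{1+\epsilon}$. They contribute at most $q^{\epsilon-1}\|f\|\|g\|$. By symmetry, it remains to treat the set $J'$ of wires whose left end is heavy.

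First let $f$ and $g$ be indicator functions of the following kind. The support of $f$ lies over a union of clouds containing $xn$ variables, and has density in $(\alpha/2,\alpha]$ over each of these clouds. The function $g$ has corresponding parameters $x',\alpha'$. Then $\|f\|^2\ge\alpha x/2$ and $\|g\|^2\ge\alpha'x'/2$.

Since $d\le N$, property $(*)$ gives $T_{J'}(f,g)\le q^{\epsilon-2}x$. The first term of (6) is at most $q^\epsilon\alpha\alpha'x'$. The minimum of two numbers is at most their geometric mean, so
$$T_{J'}(f,g)\le q^{\epsilon-1}\sqrt{\alpha x\alpha'x'}+q^{\epsilon-1}\|f\|\|g\|+\eta\le3q^{\epsilon-1}\|f\|\|g\|+\eta.$$

For general $f$, discard the values below $\eta$ and round the others up to powers of 2. In each level set, discard the clouds where its density is below $\eta$, and group the other clouds by dyadic density. The discarded part has mean $O(\eta\log q)$. It contributes $O(\eta\log q)$, because a surviving state meets at most $2q^2$ lifted wires in a gap. What remains is a sum of $O(\log^2q)$ multiples of indicators of the above kind, each at most $2f$. Treating $g$ in the same way gives
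$$T_{J'}(f,g)=O(\log^4q)\,(q^{\epsilon-1}\|f\|\|g\|+\eta),$$
which proves (7).

For a state $\xi$ in layer $j$, where $1\le j\le k-1$, let $g_j(\xi)$ be the number of forward lifted paths over $F$ from $\xi$ to the sinks, divided by $(2q^2)^{k-j}$. For $\xi$ in layer 1, let $f(\xi)$ be the number of lifted wires over $F$ that it meets in gap 1, divided by $2q^2$. These functions take values in $[0,1]$.

The mean of $f$ is at most $d/(2qN)$, and $f\le q^{\epsilon-1}$ on light states. The heavy states are controlled by $(*)$. Together these give
$$\|f\|^2\le q^{\epsilon-2}d/N=q^{\epsilon-2-2k\epsilon}.$$
The same bound holds for $\|g_{k-1}\|^2$.

For the set $J$ in gap $j$ we have $\|g_{j-1}\|^2=\frac12T_J(g_{j-1},g_j)$. So (7) implies
$$\|g_{j-1}\|\le q^{2\epsilon-1}\|g_j\|+N^{-4}.$$
Applying this in the $k-2$ inner gaps yields $\|f\|\|g_1\|\le q^{-k-3\epsilon}+kN^{-4}$. The number of lifted routes over $F$ is therefore at most
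$$MN(2q^2)^k\|f\|\|g_1\|=O(Mq^{2k-3\epsilon}).\qquad\square$$

### 4.4. The main claim.

**LEMMA 4.5.** *In the YES case, $G$ has a $k$-spanner of maximum degree $O(q^2)$.*

*Proof.* Call a state $(\nu,y,i)$ over $b$ *active* if one of the $K$ labelings gives $b$ the value $i$. All states of terminals are active. Let $H$ consist of the auxiliary edges and the links under lifted wires with two active ends.

At most $K$ active states sit at a nonterminal vertex, and each meets at most $4q^2$ lifted wires. A terminal has $q^2$ wires, each with at most $K$ lifts whose other end is active. So $\Delta(H)=O(Kq^2)=O(q^2)$.

The auxiliary edges span the links. The base edges under any route are all satisfied by one labeling, which gives a lift of the route through active states. Hence the demands are spanned too. $\square$

**LEMMA 4.6.** *In the NO case, with probability $1-o(1)$, every $k$-spanner of $G$ has maximum degree greater than $d$.*

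*Proof.* Fix a skeleton satisfying Lemma 4.4, and a set $F$ of links of maximum degree at most $d$. The expected number of sampled routes served by $F$ is $O(Mq^{k-4\epsilon})$. By (2), this number exceeds $Mq^{k-2\epsilon}$ with probability at most $2^{-Mq^{k-2\epsilon}}$. There are only $2^{O(Md\log q)}$ sets $F$. So with probability $1-o(1)$ the bound holds for all of them.

A $k$-spanner of maximum degree at most $d$ contains at most $Md$ demands. By Lemma 4.3, its links serve the routes of all other demands. There would then be at most $Md+Mq^{k-2\epsilon}=o(Mq^{k-\epsilon})$ demands, contradicting Lemma 4.2. $\square$

### 4.5. The case of $k=3$.

Here no sharing is needed. Take a shift game modulo $N=q^2$ with $q\mid n$, and draw $qn$ constraints from $\mu_2$. Divide each of the two layers arbitrarily into groups of $q$ variables, and give each group a terminal. A constraint defines a chord between the terminals of its two variables.

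Delete the constraints that touch a variable with more than $2q$ constraints. Also delete those whose chord lies on a cycle of two or four chords. These events have probability $e^{-\Omega(q)}$ and $O_q(n^{-1/2})$, respectively; the latter follows from the bound $n^{-3/2}$ on pair probabilities. So at least $qn/2$ constraints remain with probability $1-o(1)$.

The graph $G$ has the terminals and the vertices $(b,i)$, $i\in\mathbb Z_N$. Join each terminal to the $q^3$ vertices of its group. Also make these vertices the leaves of a new complete $q$-ary tree of depth 3 rooted at the terminal. For each remaining constraint $(b,b',a)$, add its chord and the matching $\{(b,i)(b',i+a):i\in\mathbb Z_N\}$. Then $\Delta(G)\le2q^3$.

In the YES case, take the trees, the matchings, and the edges from the terminals to the vertices $(b,\phi(b))$ for the $K$ labelings $\phi$. This is a 3-spanner of degree $O(q)$.

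In the NO case, suppose that $H$ is a 3-spanner with $\Delta(H)\le q^{2-2\epsilon}$. Let $A_b$ be the set of $i$ such that $H$ joins $(b,i)$ to its terminal. Consider a path of length at most 3 spanning the chord of $(b,b',a)$. After every tree is contracted, the absence of short cycles forces the path to use this chord or an edge of its matching. In the second case $(A_b+a)\cap A_{b'}\ne\emptyset$, and we say that the lists *hit* the constraint.

The spanner contains at most $nq^{1-2\epsilon}$ chords. At most $2nq^{-\epsilon}$ variables have $|A_b|>q^{1-\epsilon}$, and they touch $o(qn)$ remaining constraints. After their lists are emptied, we have lists of size at most $q^{1-\epsilon}$ that hit at least $qn/4$ of the sampled constraints.

For fixed lists of this size, (4) bounds the probability of hitting a random constraint by $N(q^\epsilon q^{-2-2\epsilon}+N^{-10})=o(1)$. By (2), they hit $qn/4$ constraints with probability at most $2^{-qn/4}$. There are only $2^{O(nq^{1-\epsilon}\log q)}$ systems of lists. Hence $\Delta^*>q^{2-2\epsilon}$ with probability $1-o(1)$.

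**THEOREM 4.7.** *Fix $k\ge3$ and $\epsilon>0$, and let $\Delta$ be a sufficiently large constant. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm approximates LD-$k$SP within $\Delta^{\theta_k-\epsilon}$ on graphs of maximum degree at most $\Delta$.*

*Proof.* Run the reductions with a sufficiently small parameter $\epsilon'$ in place of $\epsilon$. For $k\ge4$ take $q=\lfloor(\Delta/6)^{1/(k+1)}\rfloor$. Lemmas 4.5 and 4.6 give a gap of $\Omega(q^{k-2-2k\epsilon'})$. For $k=3$ take $q=\lfloor(\Delta/3)^{1/3}\rfloor$, for a gap of $\Omega(q^{1-2\epsilon'})$. In both cases the gap exceeds $\Delta^{\theta_k-\epsilon}$ for large $\Delta$. $\square$

## 5. The approximation algorithm for LD-$k$SP.

From now on $G$ is an arbitrary graph with $n$ vertices and maximum degree $\Delta\ge2$, and $k\ge2$. Fix a radius $r$ with $1\le r\le k/2$, and put $w=k-2r$. Let $D$ be a guess for $\Delta^*$.

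A path is *admissible* if it has at most $k$ edges and its ends are joined by an edge $e$ of $G$. We say that it *spans* $e$. In each admissible path fix a *center*, so that all but at most $w$ of its edges lie within $r$ steps of the center along the path. Those edges form its *core*, and the others form its *rim*.

A *configuration* $C$ is a nonempty set of admissible paths with a common center that span distinct edges. We require that the union $Q(C)$ of their cores have maximum degree at most $D$. There are at most $n2^{\Delta^{O(k)}}$ configurations. Let $\mathcal C_e$ be the set of configurations containing a path that spans $e$. For $C\in\mathcal C_e$, let $R(C,e)$ be the rim of that path.

**The program (P).** There is a variable $z_C\ge0$ for each configuration and a variable $x_g\ge0$ for each edge. The constraints are
$$\sum_{C\in\mathcal C_e}z_C=1\qquad\text{for all }e\in E,\tag{8}$$
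$$\sum_{C\in\mathcal C_e:\ g\in R(C,e)}z_C\le x_g\qquad\text{for all }e,g\in E,\tag{9}$$
$$\sum_{g\ni u}x_g\le D,\qquad\sum_Cz_C\deg_{Q(C)}(u)\le2rD^r\qquad\text{for all }u\in V.\tag{10}$$

The program is feasible when $D=\Delta^*$. To see this, span every edge by a path in an optimal spanner $H^*$, and group these paths by their centers. Give value 1 to the resulting configurations and to the edges of $H^*$. An edge belongs to $Q(C)$ only if the center of $C$ is within distance $r-1$ of one of its ends in $H^*$. There are at most $2rD^{r-1}$ such centers, which gives (10).

**ALGORITHM 5.1.** Input: $G$, $r$, and $D$.

1. If $D^r>\Delta$, output $G$. Otherwise solve (P), and stop if it is infeasible. Set
$$p=(D^r/\Delta)^{1/(w+1)},\qquad F=p^{-w},\qquad B=p\Delta=FD^r.$$
2. Perform $T=\lceil c\log\Delta\rceil$ independent rounds, where $c=c(k)$ is a large constant. In each round, independently mark every configuration $C$ with probability $\min\{1,Fz_C\}$, and every edge $g$ with probability $\min\{1,\max\{p,Fx_g\}\}$.
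3. Let $H$ consist of the marked edges and the graphs $Q(C)$ of the marked configurations.
4. While some edge is not spanned, or some vertex receives more than $6(2r+2)TB$ edges counted with multiplicity, resample the marks on which that event depends. Output $H$.

## 6. Analysis.

The main point is that a single round spans any given edge with constant probability.

**LEMMA 6.1.** *In one round, each edge $e$ is spanned with probability at least $1/(w+2)$.*

*Proof.* Consider the configurations $C\in\mathcal C_e$ with $z_C>0$. From the set consisting of $C$ and the edges of $R(C,e)$, remove the objects that are marked with probability 1, and call the rest $S_C$. If all of $S_C$ is marked, then $e$ is spanned.

Let $\pi(S)$ be the probability that all of $S$ is marked, and put
$$X=\sum_Cz_C\,\frac{\mathbf1[S_C\text{ is marked}]}{\pi(S_C)}.$$
By (8), $\mathbb EX=1$. By independence,
$$\mathbb EX^2=\sum_{C,C'}\frac{z_Cz_{C'}}{\pi(S_C\cap S_{C'})}.$$

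The terms with empty intersection contribute at most 1. If the intersection contains a configuration, then $C=C'$ and the denominator is at least $Fz_Cp^w=z_C$. These terms also contribute at most 1.

In every other term the intersection consists of at most $w$ rim edges. If $g$ is one of them, the denominator is at least $Fx_gp^{w-1}\ge x_g$. For fixed $C$ and $g\in R(C,e)$, constraint (9) shows that the corresponding terms sum to at most $z_C$. So these terms contribute at most $w$.

Hence $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/(w+2)$. $\square$

**LEMMA 6.2.** *If (P) is feasible, Algorithm 5.1 outputs a $k$-spanner of maximum degree*
$$O\big((\Delta^wD^r)^{1/(w+1)}\log\Delta\big)$$
*in expected time $2^{\Delta^{O(k)}}n^{O(1)}$.*

*Proof.* The claim is immediate if $D^r>\Delta$. Otherwise $B=(\Delta^wD^r)^{1/(w+1)}$. By (10), the expected number of edges received by a vertex in one round is at most
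$$p\Delta+FD+2rFD^r\le(2r+2)B.$$
Each mark contributes at most $D\le B$ of them. By (2), a vertex violates the bound in step 4 with probability at most $2^{-T}$. By Lemma 6.1, an edge is left unspanned with probability at most $e^{-T/k}$.

Each of these bad events depends only on marks within distance $O(k)$. It therefore shares marks with at most $\Delta^{O(k)}$ other bad events. For large $c$ the condition of the Lovász local lemma holds, and step 4 ends after a polynomial expected number of resamplings [MT10]. The program (P) has size $2^{\Delta^{O(k)}}n^{O(1)}$. $\square$

**THEOREM 6.3.** *For every fixed $k\ge3$, LD-$k$SP has a randomized $O(\Delta^{\theta_k}\log\Delta)$-approximation algorithm with expected running time $2^{\Delta^{O(k)}}n^{O(1)}$. For $k=2$, the ratio $O(\log\Delta)$ is attained within the same time.*

*Proof.* Run Algorithm 5.1 for all $r$ and all integers $1\le D\le\Delta$, and keep the best output. Write $\Delta^*=\Delta^\gamma$. By Lemma 6.2 with $D=\Delta^*$, radius $r$ gives ratio $O(\Delta^{\psi_r}\log\Delta)$, where
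$$\psi_r=\frac{w+r\gamma}{w+1}-\gamma.$$
In particular $\psi_1=(1-\gamma)(k-2)/(k-1)$, which is 0 for $k=2$. For $k=3$, inequality (1) gives $\Delta^{\psi_1}=\sqrt{\Delta/\Delta^*}=O(\Delta^{1/3})$.

Let $k\ge4$. If $\gamma\ge2/(k+1)$, then $\psi_1\le\theta_k$. Otherwise take $r=\lfloor k/2\rfloor$. Then
$$\psi_r=\frac{k-2}2\,\gamma\quad(k\text{ even}),\qquad\psi_r=\frac12+\frac{k-5}4\,\gamma\quad(k\text{ odd}).$$
Both expressions are nondecreasing in $\gamma$ and equal $\theta_k$ at $\gamma=2/(k+1)$. $\square$

**COROLLARY 6.4.** *Assume $NP\not\subseteq BPP$, and fix $k\ge3$. The best ratio attainable for LD-$k$SP in randomized polynomial time, on graphs whose degrees are bounded by a constant $\Delta$, is $\Delta^{\theta_k+o(1)}$ as $\Delta\to\infty$.* $\square$
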